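# Optimal Ensemble Penalties for Zero-Shot Safety in Sim-to-Real Transfer

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy that meets a safety constraint in simulation may break it on the real system. SPiDR (As et al., 2025) guards against this by adding a penalty to the simulated cost. Its safety theorem, however, uses a penalty that depends on the unknown real dynamics, and it does not bound the reward that is lost.

We construct penalties that are computed from $n$ simulated next states and guarantee safe transfer for every $n\ge1$, on every compact metric state space. We also bound their reward loss. We then determine how pessimistic such a penalty must be. In dimension $k$, with $n\ge k$ and KL mismatch at most $1/k$, the best bounded ensemble penalty exceeds the smallest safe penalty by a worst-case factor $\Theta(1+\sqrt k\,n^{-1/k})$, apart from an unavoidable additive term. Matching bounds also hold for all $n$ and all mismatch levels up to one. A simple penalty based on pairwise distances is optimal up to a constant whenever $n\le2^k$.

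## 1 Introduction

Reinforcement learning agents are often trained in simulation, where mistakes are harmless. When such an agent must respect a constraint from its first real episode, training has to allow for the simulator's errors. Too small an allowance causes violations, and too large an allowance excludes useful policies.

As et al. (2025) proposed an allowance that fits into ordinary domain randomization. At each step, their algorithm SPiDR draws $n$ next states from randomized simulators and adds a multiple of their empirical variance $\upsilon$ to the cost. Their main result, Theorem 4.2, proves safety for a different penalty,
$$
\frac{\gamma L_C}{1-\gamma}\max_\xi W_1(\hat p_\xi,p^\star)(s,a), \tag{1}
$$
which involves the real dynamics $p^\star$.

Their Theorem C.8 connects (1) to $\upsilon$ under a KL bound $\varepsilon$ on the mismatch. That connection needs a finite state space $\mathcal S$ and a positive lower bound on the dispersion of the ensemble. The bound obtained in its proof exceeds the diameter of $\mathcal S$ unless $n>8(|\mathcal S|-1)$, and its leading term does not vanish as $\varepsilon\to0$. Neither theorem controls the reward.

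This leaves two questions. Can a small ensemble guarantee safety in a continuous state space? How much pessimism is unavoidable with $n$ members? We answer both.

**Our contribution.**

- We characterize all safe ensemble penalties through one ideal penalty $\omega$ (Lemma 4.1).
- We give explicit penalties that are safe for every $n\ge1$, and bound their reward loss (Theorem 4.2). The guarantee needs no finiteness or dispersion assumption and has no failure probability.
- We determine, up to absolute constants, the smallest factor by which a bounded ensemble penalty must exceed $\omega$ (Theorem 5.1). This factor can be lost in reward (Proposition 5.2).

## 2 Related Works

**Safe sim-to-real transfer.** The setting and the use of ensemble penalties come from As et al. (2025). The telescoping argument behind such penalties is standard; see Yu et al. (2020). Several later guarantees use real data. Wendl et al. (2026) start safe exploration from SPiDR policies, and Tangri and Calliess (2026) certify policies using real trajectories of a baseline. Vignola et al. (2026) enforce constraints across samples of a Gaussian process model. Their sufficient number of samples is exponential in the state dimension. We know of no earlier matching bounds on the pessimism of a safe ensemble penalty.

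**Robust objectives from few samples.** Robust dynamic programming (Iyengar, 2005) evaluates a worst-case transition against a value function. The penalties studied here use no value function, so they can be passed to an unmodified solver. Mini-batch estimates of robust objectives are biased downward (Levy et al., 2020), which is the unsafe direction. We correct this by adapting the exchangeability argument of conformal risk control (Angelopoulos et al., 2024; see also Yeh et al., 2025) to pairs of samples.

**Estimating concentration.** The quantity $\omega$ is related to the spread constant of Alon et al. (1998) and to transport–entropy inequalities (Bobkov and Götze, 1999). Additive errors near $n^{-1/k}$ are familiar in Wasserstein distance estimation (Liang, 2019; Niles-Weed and Rigollet, 2022). We need a multiplicative separation for a different functional, with constants independent of $k$. Our lower bound uses Poissonization and moment matching, as in Raskhodnikova et al. (2009) and Wu and Yang (2019). Its interpolation nodes are squares, as in Špalek (2008).

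## 3 Problem Setting

**Constrained Markov decision process.** The state space $\mathcal S$ is a compact metric space of diameter $D>0$, with distance written $|x-y|$. Rewards $r$ and costs $c$ are bounded and nonnegative. The discount is $\gamma\in(0,1)$ and the budget is $d>0$.

Let $\Pi$ be a class of stationary policies. We optimize over finite mixtures of members of $\Pi$, with the member drawn at the start of the episode. Under the real kernel $p^\star$, the expected discounted reward and cost are $J^\star(\pi)$ and $C^\star(\pi)$.

**Safe sim-to-real transfer.** The agent can sample from kernels $\hat p_\xi$, where $\xi\sim\mu$. Put $p_\mu=\mathbb E_{\xi\sim\mu}\hat p_\xi$. Simulation and reality share $r$, $c$ and the initial distribution. We retain the following parts of the assumptions of As et al. (2025).

**Assumption 3.1 (Continuity).** For each $\pi\in\Pi$, the real cost value function is $L_C$-Lipschitz, where $L_C>0$. For statements about reward, the real reward value function is $L_J$-Lipschitz.

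**Assumption 3.2 (Mismatch).** For a known $\varepsilon\in(0,1]$ and all $(s,a)$,
$$\mathrm{KL}\big(p^\star(\cdot\mid s,a)\,\|\,p_\mu(\cdot\mid s,a)\big)\le\varepsilon .$$

We allow two kinds of rollouts. If $\xi$ is redrawn at each step, set $\eta=1$. If $\xi$ is fixed for the episode, set $\eta=2$ and assume, as As et al. do, that each $\hat p_\xi$ satisfies the same KL bound as $p^\star$. The simulated returns are $\hat J(\pi)$ and $\hat C(\pi)$.

We write $pf=\int f\,dp$ and let $\mathrm{Lip}$ denote the 1-Lipschitz functions on $\mathcal S$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only absolute constants.

## 4 Safe Transfer with Finite Ensembles

### 4.1 The Smallest Safe Penalty

**Ensemble rules.** A *rule* is a measurable function $b:\mathcal S^n\to[0,\infty)$. Its mean on $n$ independent draws from $p$ is $\bar b(p)$. For a nonnegative functional $g$ of distributions, let
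$$
U_g(\pi)=\eta\gamma\,\mathbb E\sum_{t\ge0}\gamma^t g\big(p_\mu(\cdot\mid s_t,a_t)\big),
$$
where the expectation is over simulated rollouts. The penalized problem is
$$
\max_\pi\ \hat J(\pi)-L_JU_{\bar b}(\pi)
\quad\text{s.t.}\quad
\hat C(\pi)+L_CU_{\bar b}(\pi)\le d. \tag{2}
$$
Call $b$ *safe* if, in every instance on $\mathcal S$ satisfying Section 3, every feasible policy of (2) has $C^\star(\pi)\le d$. The reward penalty plays no role in safety.

**An exact criterion.** Define the *ideal penalty*
$$
\omega(p)=\sup_{\mathrm{KL}(q\|p)\le\varepsilon}W_1(q,p)
=\sup_{\mathrm{KL}(q\|p)\le\varepsilon}\ \sup_{f\in\mathrm{Lip}}(qf-pf).
$$

**Lemma 4.1.** *Every policy satisfies $|C^\star-\hat C|\le L_CU_\omega$ and $|J^\star-\hat J|\le L_JU_\omega$. A rule $b$ is safe if and only if $\bar b(p)\ge\omega(p)$ for every distribution $p$ on $\mathcal S$.*

Thus a rule need only dominate $\omega$ on average, which is what allows very small ensembles. Without a dispersion assumption, no multiple of the empirical variance meets this criterion (Appendix A).

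### 4.2 Algorithm Design

**Two additional members.** Let $\psi(x)=e^x-1-x$. Given numbers $y_{ij}\in[0,D]$ for $1\le i<j\le n$, let $\beta(y)$ be the unique positive solution of
$$
\sum_{i<j}\psi\Big(\frac{2\varepsilon y_{ij}}{\beta}\Big)
+(2n+1)\,\psi\Big(\frac{2\varepsilon D}{\beta}\Big)
=(n+1)(n+2)\,\varepsilon. \tag{3}
$$
The second term represents two imaginary members at distance $D$ from each other and from all the others. We define three rules:
$$
\begin{aligned}
b_{\rm lip}(x)&=\sup_{f\in\mathrm{Lip}}\beta\big((|f(x_i)-f(x_j)|)_{i<j}\big),\\
b_{\rm dist}(x)&=\beta\big((|x_i-x_j|)_{i<j}\big),\\
b_{\rm var}(x)&=\sqrt{2\varepsilon\,(\upsilon+2D^2/n)}+\tfrac23\varepsilon D,
\qquad \upsilon=n^{-2}\sum_{i<j}|x_i-x_j|^2 .
\end{aligned}
$$
In Euclidean space, $\upsilon$ is the statistic that SPiDR already computes. The rule $b_{\rm dist}$ needs the pairwise distances and one scalar bisection. The rule $b_{\rm lip}$ needs an optimization over the $n$ values $f(x_i)$, for which we claim no efficient method.

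**The algorithm.** At each step $(s_t,a_t)$ of a simulated rollout:

1. Draw $x_1,\dots,x_n$ independently from $p_\mu(\cdot\mid s_t,a_t)$.
2. Compute $b_t=b(x_1,\dots,x_n)$.
3. Record the cost $c_t+\eta\gamma L_Cb_t$ and the reward $r_t-\eta\gamma L_Jb_t$.

The expected recorded returns are exactly those in (2).

### 4.3 Safety and Performance Guarantee

With $\psi^{-1}$ the inverse of $\psi$ on $[0,\infty)$, put
$$
\phi(\delta)=\frac{\varepsilon}{\psi^{-1}(\varepsilon/\delta)},\qquad
\phi_n=\phi(1/n)\asymp
\begin{cases}
\sqrt{\varepsilon/n},&n\varepsilon\le1,\\
\varepsilon/\log(en\varepsilon),&n\varepsilon>1,
\end{cases}
$$
and $\phi(0)=0$. Up to constants, $D\phi_n$ is the ideal penalty for a jump of length $D$ that has probability $1/(2n)$. An ensemble of size $n$ often misses such a jump.

**Theorem 4.2.** *Let $n\ge1$.*

**(i) Safety.** *We have $b_{\rm lip}\le b_{\rm dist}\le b_{\rm var}$, and all three rules are safe. For each of them, every feasible policy of (2) satisfies $C^\star(\pi)\le d$.*

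**(ii) Pessimism.** *Suppose $\mathcal S\subset\mathbb R^k$ with the $\ell_1$ or $\ell_2$ norm, and let $\tau(p)=\mathbb E_p|X-\mathbb E_pX|$. Then $\sqrt\varepsilon\,\tau(p)\le3\sqrt k\,\omega(p)$, and*
$$
\begin{aligned}
\bar b_{\rm dist}(p)&\le16\,\omega(p)+4\sqrt\varepsilon\,\tau(p)+4D\phi_n,\\
\bar b_{\rm lip}(p)&\le96\,\omega(p)+216\sqrt\varepsilon\,\tau(p)\,n^{-1/k}+4D\phi_n .
\end{aligned}
$$

**(iii) Performance.** *Let $b$ be bounded and safe, and let $\tilde\pi$ solve (2). Suppose some policy satisfies the constraint in (2) with slack $\zeta>0$. Then every $\pi$ with $C^\star(\pi)\le d$ satisfies*
$$
J^\star(\pi)-J^\star(\tilde\pi)\le\frac{2\,(L_CJ^\star(\pi)+L_Jd)}{\zeta}\,U_{\bar b}(\pi).
$$

For $b=b_{\rm lip}$, part (ii) gives
$$
U_{\bar b}(\pi)\lesssim(1+\sqrt k\,n^{-1/k})\,U_\omega(\pi)+\frac{\gamma D\phi_n}{1-\gamma}.
$$
Given the slack, the loss therefore depends only on the uncertainty along the comparator's own simulated trajectories. All three penalties are $O(D\sqrt\varepsilon)$, so they vanish with the mismatch at every fixed $n$. The proofs are in Appendix B.

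## 5 How Much Pessimism Is Necessary?

No safe rule stays within a fixed multiple of $\omega$. Indeed, a bound $\bar b\le\kappa\omega+\beta_0$ with $\kappa\ge1$ forces $\beta_0\ge D\phi_n/(400\kappa)$ (Proposition A.1). We therefore allow the additive term $D\phi_n$ and define the *overshoot*
$$
R(b)=\sup_p\frac{\bar b(p)}{\omega(p)+D\phi_n}.
$$
Let $\Gamma=\min\{\sqrt k,\sqrt\varepsilon/\phi_n\}$. If $n\ge k$ and $\varepsilon\le1/k$, then $\Gamma=\sqrt k$, because $\psi^{-1}(z)\ge\sqrt z$ for $z\le1$.

**Theorem 5.1.** *Let $\mathcal S$ be an axis-parallel cube in $\mathbb R^k$ with the $\ell_1$ or $\ell_2$ norm. The following hold for all $n,k\ge1$ and $\varepsilon\in(0,1]$.*

*(i) The rules $b_{\rm lip}$ and $b_{\rm dist}$ are bounded by $2D\sqrt\varepsilon$, and*
$$R(b_{\rm lip})\lesssim1+\Gamma n^{-1/k},\qquad R(b_{\rm dist})\lesssim1+\Gamma .$$

*(ii) Every safe rule bounded by $D\sqrt\varepsilon\exp(10^k)$ has $R(b)\gtrsim1+\Gamma n^{-1/k}$.*

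*(iii) Every safe rule, bounded or not, has $R(b)\gtrsim1+\Gamma n^{-3/k}$.*

The optimal overshoot among the rules in (ii) is thus $\Theta(1+\Gamma n^{-1/k})$. When $\Gamma=\sqrt k$, constant overshoot is attainable in this class exactly when $n^{1/k}\gtrsim\sqrt k$. By (iii), $b_{\rm dist}$ is optimal up to a constant among all rules whenever $n\le2^k$.

**Proposition 5.2.** *On the same cube, fix a rule $b$ and a distribution $p$ with $\bar b(p)>0$. There is an instance in which the ideal penalty admits the optimal real policy, while every feasible policy of (2) earns at most a fraction $(\omega(p)+D\phi_n)/\bar b(p)$ of its reward.*

Both results are proved in Appendix C.

## 6 Conclusions

Ensembles of any size suffice for safe transfer. Improving on pairwise distances by a growing factor requires superexponentially many members.

Several limitations remain. Like the theorem of As et al., ours concerns exact expectations and requires known regularity and mismatch constants. The lower bounds concern penalties that see only simulated transitions, and do not cover methods that consult the cost or a critic. For rules that exceed the bound in Theorem 5.1(ii), the exponents $1/k$ and $3/k$ do not match. We have not optimized constants or run experiments.

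# Appendix

## A Failure Modes of Ensemble Penalties

This section uses Lemma 4.1 and the preliminaries in Appendix B.1.

**Proposition A.1.** *The rule $\lambda\upsilon$ is unsafe for every $\lambda\ge0$ and every $n$. Every safe rule has $R(b)\ge1/7$. If a safe rule satisfies $\bar b\le\kappa\omega+\beta_0$ with $\kappa\ge1$, then $\beta_0\ge D\phi_n/(400\kappa)$.*

*Proof.* Choose $x,y$ at distance $D$. For $\delta\le1/2$, let $p_\delta$ put mass $\delta$ on $y$ and the rest on $x$. Lemma B.2 gives
$$
\tfrac14D\phi(\delta)\le\omega(p_\delta)\le2D\phi(\delta). \tag{4}
$$
For the lower bound, take $f=|\cdot-x|$, so that $|f-p_\delta f|\ge(D/2)\mathbf 1_{\{y\}}$. For the upper bound, center each $f$ at $f(x)$.

By (4) and (N1), $\omega(p_\delta)\ge D\phi(1)\sqrt\delta/4$. The mean of $\lambda\upsilon$ is at most $\lambda D^2\delta$, which is smaller for small $\delta$. This proves the first claim.

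Let $\delta_0=1/(2n)$. Then $\phi(\delta_0)\ge\phi_n/\sqrt2$, so $\omega(p_{\delta_0})\ge D\phi_n/6$. This gives the second claim.

For the third, let $t=(32\kappa)^{-2}$. A sample sequence containing $y$ is at most $t(1-\delta_0)^{-n}\le2t$ times as likely under $p_{t\delta_0}$ as under $p_{\delta_0}$. Also $b(x,\dots,x)\le\beta_0$, since $\omega$ vanishes at point masses. Hence
$$
\tfrac14\sqrt t\,D\phi(\delta_0)\le\bar b(p_{t\delta_0})
\le\beta_0+2t\big(2\kappa D\phi(\delta_0)+\beta_0\big).
$$
Rearranging gives $(1+2t)\beta_0\ge D\phi(\delta_0)/(256\kappa)$, which implies the claim. ∎

## B Proofs

### B.1 Preliminaries

We use the Gibbs variational principle: for bounded $Y$,
$$
\log pe^Y=\sup_q\{qY-\mathrm{KL}(q\|p)\}.
$$
In particular, if $\mathrm{KL}(q\|p)\le\varepsilon$ and $\theta>0$, then
$$
qf-pf\le\theta\varepsilon+\theta\log pe^{(f-pf)/\theta}. \tag{5}
$$

For $x\ge0$ and $t\in[0,1]$, the power series of $\psi$ gives $\psi(tx)\le t^2\psi(x)$ and $\psi(x)\ge x^2/2$. For $0\le x<3$, it gives $\psi(x)\le x^2/(2-2x/3)$.

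The next lemma uses the symmetrization familiar from the entropy method (Boucheron et al., 2013, Chapter 6).

**Lemma B.1.** *If $Y,Y'$ are bounded, independent and identically distributed, then*
$$\log\mathbb Ee^{Y-\mathbb EY}\le\tfrac12\mathbb E\psi(|Y-Y'|).$$

*Proof.* For $t\ge0$, put $\Lambda(t)=\log\mathbb Ee^{t(Y-\mathbb EY)}$ and
$$g_t(y)=\mathbb E\big[(Y-y)_+(e^{t(Y-y)_+}-1)\big].$$
By symmetry,
$$
\Lambda'(t)=\frac{\mathbb E[(Y-Y')_+(e^{tY}-e^{tY'})]}{\mathbb Ee^{tY}}
=\frac{\mathbb E[g_t(Y')e^{tY'}]}{\mathbb Ee^{tY'}}.
$$
The function $g_t$ is nonincreasing and $y\mapsto e^{ty}$ is nondecreasing, so their covariance is nonpositive. Therefore
$$\Lambda'(t)\le\mathbb Eg_t(Y')=\frac{d}{dt}\mathbb E\psi\big(t(Y-Y')_+\big).$$
Integrate over $[0,1]$ and use symmetry again. ∎

Define the Orlicz norm
$$
N_p(Y)=\inf\{z>0:\ p\,\psi(\varepsilon|Y|/z)\le\varepsilon\}.
$$
It is monotone in $|Y|$, and convexity of $\psi$ gives the triangle inequality. The bounds on $\psi$ imply three further facts.

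**(N1)** We have $N_p(\mathbf 1_A)=\phi(p(A))$. The function $\phi$ is increasing, and $\phi(t\delta)\ge\sqrt t\,\phi(\delta)$ for $t\le1$. Moreover $\phi(\delta)\le\sqrt\varepsilon/\psi^{-1}(1/\delta)$. In particular, $\phi(1)\le\sqrt\varepsilon$ and $\phi(e^{-k})\le\sqrt\varepsilon/k$.

**(N2)** We have $N_p(Y)\ge\sqrt{\varepsilon\,pY^2/2}$.

**(N3)** If $\hat p$ and $Y$ are random and $\mathbb E[\hat p\,\psi(\varepsilon|Y|/z)]\le\varepsilon$, then $\mathbb EN_{\hat p}(Y)\le2z$. This follows from $N_{\hat p}(Y)\le z\max\{1,\hat p\,\psi(\varepsilon|Y|/z)/\varepsilon\}$.

**Lemma B.2.** *For every $p$,*
$$
\tfrac12\sup_{f\in\mathrm{Lip}}N_p(f-pf)\le\omega(p)\le2\sup_{f\in\mathrm{Lip}}\inf_{v\in\mathbb R}N_p(f-v).
$$

*Proof.* For bounded $Y$, we have $\log pe^{Y-pY}\le p(e^Y-1-Y)\le p\psi(|Y|)$. Take $z>N_p(f-v)$ and $\theta=z/\varepsilon$ in (5). This gives $qf-pf\le2z$ and proves the upper bound.

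For the lower bound, let $z>\omega(p)$ and $Y=\pm(f-pf)$. If $K=\mathrm{KL}(q\|p)$ is finite and exceeds $\varepsilon$, then $(\varepsilon/K)q+(1-\varepsilon/K)p$ lies in the KL ball, by convexity. Hence $qY\le z\max\{1,K/\varepsilon\}$ for every $q$. The Gibbs principle now gives $pe^{\varepsilon Y/z}\le e^\varepsilon$.

Since $\psi(|x|)\le e^x+e^{-x}-2$, we obtain
$$p\psi(\varepsilon|f-pf|/z)\le2(e^\varepsilon-1)\le4\varepsilon.$$
Doubling $z$ divides the left side by at least four. Thus $N_p(f-pf)\le2z$. ∎

### B.2 Proof of Lemma 4.1

Let $\pi\in\Pi$ have real cost value function $V$. Along a simulated trajectory, write $V(s_0)=\sum_t\gamma^t(V(s_t)-\gamma V(s_{t+1}))$. The real Bellman equation gives
$$
C^\star(\pi)-\hat C(\pi)=\gamma\,\mathbb E\sum_{t\ge0}\gamma^t\big[(p^\star V)(s_t,a_t)-V(s_{t+1})\big].
$$
With per-step redraws, the bracket has conditional mean $p^\star V-p_\mu V$. Its absolute value is at most $L_C\omega(p_\mu)$. With fixed $\xi$, the conditional mean is $p^\star V-\hat p_\xi V$, whose absolute value is at most $2L_C\omega(p_\mu)$.

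The same argument applies to rewards, and both bounds extend to mixtures by linearity. Hence $\bar b\ge\omega$ implies safety.

Conversely, suppose $\bar b(p)<qf-pf$ for some $f\in\mathrm{Lip}$ and some $q$ with $\mathrm{KL}(q\|p)\le\varepsilon$. Take one action, initial distribution $p$, cost $f-\min f$, and $\eta=1$. Let every simulated transition have law $p$ and every real transition have law $q$. The real value function is $f$ plus a constant, so $L_C=1$ is valid. We have
$$
C^\star-\hat C=\frac{\gamma(qf-pf)}{1-\gamma}>\frac{\gamma\,\bar b(p)}{1-\gamma}=U_{\bar b}.
$$
Any budget strictly between $\hat C+U_{\bar b}$ and $C^\star$ makes the policy feasible and unsafe. ∎

### B.3 Proof of Theorem 4.2(i)

**Ordering.** The left side of (3) decreases in $\beta$ and increases in each $y_{ij}$. Hence $b_{\rm lip}\le b_{\rm dist}$.

Put $v=\upsilon+2D^2/n$ and $y_{ij}=|x_i-x_j|$. For $\beta>2\varepsilon D/3$, the left side of (3), divided by $(n+1)(n+2)$, is at most
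$$
\frac{2\varepsilon^2v}{\beta(\beta-2\varepsilon D/3)}.
$$
This is at most $\varepsilon$ when $\beta=b_{\rm var}$. Thus $b_{\rm dist}\le b_{\rm var}$.

**Safety.** It remains to show $\bar b_{\rm lip}\ge\omega$. Fix $p$, a function $f\in\mathrm{Lip}$, and $q$ in the KL ball around $p$. Draw $X_1,\dots,X_{n+2}$ independently from $p$, and put $Y_{ij}=|f(X_i)-f(X_j)|$.

Let $\hat\beta=\beta((Y_{ij})_{i<j\le n})$. Let $\beta^\circ$ solve
$$
\sum_{i<j\le n+2}\psi(2\varepsilon Y_{ij}/\beta^\circ)=(n+1)(n+2)\varepsilon,
$$
with $\beta^\circ=0$ if all $Y_{ij}$ vanish. The last two points contribute $2n+1$ pairs, each with $Y_{ij}\le D$. Therefore $\beta^\circ\le\hat\beta$.

Set $G(y,\beta)=\beta\psi(2\varepsilon y/\beta)$ and $G(0,0)=0$. This function is nonincreasing in $\beta$. Since $\beta^\circ$ is symmetric in the $n+2$ points, exchangeability gives
$$
\mathbb EG(Y_{n+1,n+2},\hat\beta)
\le\mathbb EG(Y_{n+1,n+2},\beta^\circ)
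=\binom{n+2}{2}^{-1}\mathbb E\sum_{i<j}G(Y_{ij},\beta^\circ)
=2\varepsilon\,\mathbb E\beta^\circ .
$$
The last two points are independent of $\hat\beta$. Condition on the first $n$ points, and apply (5) and Lemma B.1 with $\theta=\hat\beta/(2\varepsilon)$:
$$
qf-pf\le\frac{\hat\beta}2+\frac1{4\varepsilon}\mathbb E\big[G(Y_{n+1,n+2},\hat\beta)\mid X_1,\dots,X_n\big].
$$
Taking expectations yields $qf-pf\le\mathbb E\hat\beta\le\bar b_{\rm lip}(p)$. Take the supremum over $f$ and $q$, and apply Lemma 4.1. ∎

### B.4 Proof of Theorem 4.2(ii)

Fix $p$ with mean $m$, and abbreviate $\tau=\tau(p)$ and $\omega=\omega(p)$. Let $\hat p$ be the empirical distribution of the ensemble.

**Step 1: the radius.** Some $f\in\mathrm{Lip}$ has variance at least $\tau^2/k$. For $\ell_2$, take the coordinate with the largest variance. For $\ell_1$, average the variance of $\langle\sigma,X\rangle$ over $\sigma\in\{\pm1\}^k$. The average is $\mathbb E\|X-m\|_2^2\ge\tau^2/k$.

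Lemma B.2 and (N2) now give
$$
\sqrt\varepsilon\,\tau\le3\sqrt k\,\omega. \tag{6}
$$
Let $T(x)=(|x-m|-\tau)_+$. Apply Lemma B.2 to $|x-m|$, and then (N3), to get
$$
N_p(T)\le2\omega,\qquad \mathbb EN_{\hat p}(T)\le4\omega. \tag{7}
$$

**Step 2: from pairs to points.** Suppose $y_{ij}\le g(x_i)+g(x_j)$ with $g\ge0$. We claim that
$$
\beta(y)\le4N_{\hat p}(g)+4D\phi_n. \tag{8}
$$
Let $P$ be uniform on the pairs $i<j\le n+2$, and set $y_{ij}=D$ on the added pairs. Equation (3) implies
$$
\beta(y)\le2N_P(y)\le2D\sqrt\varepsilon. \tag{9}
$$
The added pairs have total mass at most $4/n$. They contribute at most $D\phi(4/n)\le2D\phi_n$ to $N_P(y)$.

Each original pair has mass at most $2/n^2$. These pairs therefore contribute at most the norm of $g(x)+g(x')$ under $\hat p\otimes\hat p$, which is at most $2N_{\hat p}(g)$. This proves (8).

Taking $g=|x-m|\le\tau+T$ in (8), and using (7), proves the bound for $b_{\rm dist}$.

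**Step 3: quantization.** Put $h=18\tau n^{-1/k}$. If $h\ge\tau$, the bound for $b_{\rm lip}$ follows from the one for $b_{\rm dist}$. Assume $h<\tau$.

By the usual volume argument, the ball of radius $\tau$ around $m$ contains an $h$-net of size
$$M\le(3\tau/h)^k=n6^{-k}\le ne^{-k}/2.$$
Let $Q(x)$ be a net point nearest to the radial projection of $x$ onto this ball, with ties broken in a fixed order. Then $|x-Q(x)|\le T(x)+h$. Call the fibers of $Q$ *cells*.

Let $B$ be the union of the cells $A$ with $\hat p(A)>2p(A)$. A binomial variable $Z$ with mean $\nu>0$ satisfies
$$Z\mathbf 1\{Z>2\nu\}\le2(Z-\nu)^2/\nu,$$
and the right side has mean at most two. Hence $\mathbb E\hat p(B)\le2M/n\le e^{-k}$. By (N1) and (N3),
$$
\mathbb EN_{\hat p}(\mathbf 1_B)\le2\sqrt\varepsilon/k. \tag{10}
$$

**Step 4: a bound uniform in $f$.** Extend $f\in\mathrm{Lip}$ to a 1-Lipschitz function on $\mathbb R^k$, and let $F=f\circ Q-pf$. Then
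$$
|F|\le2\tau,\qquad |F-(f-pf)|\le T+h .
$$
Lemma B.2 and (7) give $N_p(F)\le4\omega+\sqrt\varepsilon h$. Since $F$ is constant on cells, $N_{\hat p}(F\mathbf 1_{B^c})\le2N_p(F)$. Consequently,
$$
N_{\hat p}(f-pf)\le N_{\hat p}(T)+8\omega+3\sqrt\varepsilon h+2\tau N_{\hat p}(\mathbf 1_B).
$$
The right side does not depend on $f$. By (6), (7) and (10), its mean is at most $24\omega+3\sqrt\varepsilon h$. Apply (8) with $g=|f-pf|$ to finish. ∎

### B.5 Proof of Theorem 4.2(iii)

Write $U=U_{\bar b}$, $\tilde C=\hat C+L_CU$ and $\tilde J=\hat J-L_JU$. Lemma 4.1 gives
$$
\tilde C\le C^\star+2L_CU,\qquad J^\star-2L_JU\le\tilde J\le J^\star .
$$
Let $\tilde C(\pi_0)\le d-\zeta$. Costs and rewards are nonnegative, so $\tilde J(\pi_0)\ge-L_J(d-\zeta)/L_C$.

Mix $\pi$ with $\pi_0$, giving $\pi_0$ the weight $\alpha=2L_CU(\pi)/(\zeta+2L_CU(\pi))$. The mixture is feasible for (2). Therefore
$$
J^\star(\tilde\pi)\ge\tilde J(\tilde\pi)
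\ge(1-\alpha)\big(J^\star(\pi)-2L_JU(\pi)\big)-\alpha L_J(d-\zeta)/L_C .
$$
The claim follows from $\alpha\le2L_CU(\pi)/\zeta$. ∎

## C Proofs of Optimality

### C.1 The Uniform Distribution on the Cube

Let $u$ be uniform on $\mathcal S$. The side length is $D/k$ for $\ell_1$ and $D/\sqrt k$ for $\ell_2$. The corresponding unit balls have volumes at most $(2e/k)^k$ and $(18/k)^{k/2}$. In both cases,
$$
u(\text{a ball of radius }h)\le(6h/D)^k. \tag{11}
$$

**Lemma C.1.** *If $p=(1-\delta)u+\delta p'$, where $p'$ has finite support and $\delta\le e^{-k}$, then $\omega(p)\le4D\sqrt{\varepsilon/k}$.*

*Proof.* An $L$-Lipschitz function $g$ of a standard Gaussian vector satisfies $\log\mathbb Ee^{\theta(g-\mathbb Eg)}\le\theta^2L^2/2$ (Boucheron et al., 2013, Theorem 5.5).

Applying the normal distribution function to each coordinate and rescaling maps this vector to $u$. The map is $D/(2\sqrt k)$-Lipschitz from Euclidean space to $\mathcal S$. Thus every $f\in\mathrm{Lip}$ satisfies
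$$\log ue^{\theta(f-uf)}\le\theta^2D^2/(8k).$$
For $z=D\sqrt{\varepsilon/k}$, we get $u\psi(\varepsilon|f-uf|/z)\le2(e^{\varepsilon/8}-1)\le\varepsilon$. Hence $N_u(f-uf)\le z$.

Splitting off the support of $p'$ gives $N_p(f-uf)\le z+D\phi(e^{-k})\le2z$. Apply Lemma B.2. ∎

### C.2 Two Indistinguishable Simulators

We construct two random distributions. The first is almost uniform. The second puts a constant fraction of its mass on a sparse set. A very small amount of mass on heavier atoms makes their samples nearly indistinguishable.

**Lemma C.2.** *There is an absolute constant $c_0>0$ with the following property. Let $W\ge\max\{1,\log n\}$ and*
$$\Delta=c_0D\sqrt\varepsilon\,\big((n+W)W^2\big)^{-1/k}.$$
*Then there are random distributions $P_0,P_1$ on $\mathcal S$ such that:*

1. *$\omega(P_0)\le4D\sqrt{\varepsilon/k}$ with probability at least $1-e^{-W}$.*
2. *$\omega(P_1)\ge\Delta$ with probability at least $9/10$.*
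3. *$\mathrm{TV}(\mathbb EP_0^{\otimes n},\mathbb EP_1^{\otimes n})\le e^{-W}$.*

*Proof.* Set
$$
K=16e^k,\quad \ell=\lceil KW\rceil,\quad t=2(n+\ell),\quad
y_j=\frac{j^2}{2t\ell^2}\ \ (0\le j\le\ell),\quad w=\frac{y_1}K .
$$

**Matching moments.** Lagrange interpolation gives coefficients $a_j$ such that $g(w)=\sum_ja_jg(y_j)$ for all polynomials $g$ of degree at most $\ell$. Here
$$a_0=\prod_{i=1}^\ell\Big(1-\frac1{Ki^2}\Big)\in(0,1).$$
For $j\ge1$,
$$
|a_j|\le\frac1{Kj^2}\prod_{\substack{1\le i\le\ell\\ i\ne j}}\frac{i^2}{|i^2-j^2|}
=\frac1{Kj^2}\cdot\frac{2(\ell!)^2}{(\ell-j)!\,(\ell+j)!}\le\frac2{Kj^2}.
$$
Thus $\sum_{j\ge1}|a_j|\le4/K$. With $\delta_x$ denoting a unit mass at $x$, define
$$
\sigma_0=(1+a_0)\delta_0+\sum_{j\ge1}(a_j)_+\delta_{y_j},\qquad
\sigma_1=\delta_0+\delta_w+\sum_{j\ge1}(-a_j)_+\delta_{y_j}.
$$
The signed measure $\sigma_1-\sigma_0$ annihilates polynomials of degree at most $\ell$. Its total absolute mass is at most three, and it is supported in $[0,1/(2t)]$.

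**The distributions.** For $\sigma\in\{\sigma_0,\sigma_1\}$, build a random measure $\Lambda$ on $\mathcal S$ as follows. Start with $\sigma(\{0\})u$. For each $x>0$ in the support of $\sigma$, draw an independent Poisson process with intensity $(\sigma(\{x\})/x)u$, and add an atom of mass $x$ at each of its points.

Then $\Lambda(\mathcal S)\ge1$. Normalizing $\Lambda$ gives $P_0$ or $P_1$, respectively.

**Claim 1.** In either construction, let $Z$ be the total mass of the atoms of sizes $y_1,\dots,y_\ell$. We have $\mathbb EZ\le4/K$. Since $2ty_j\le1$,
$$
\log\mathbb Ee^{2tZ}=\sum_{j\ge1}\frac{\sigma(\{y_j\})}{y_j}(e^{2ty_j}-1)\le4t\,\mathbb EZ\le16t/K.
$$
As $e^{-k}=16/K$, Markov's inequality gives
$$\Pr(Z>e^{-k})\le e^{-16t/K}\le e^{-32W}.$$
Lemma C.1 proves the first claim.

**Claim 2.** The number $M$ of atoms of size $w$ is Poisson with mean $1/w$. Chebyshev's inequality gives $\Pr(|wM-1|>1/2)\le4w$. So, with probability at least $9/10$, we have both $1/2\le wM\le3/2$ and $Z\le1/2$. On this event, $\Lambda(\mathcal S)\le3$.

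Let $f$ be the distance to these $M$ atoms, and put $h=(D/6)(w/3)^{1/k}$. By (11), $u(f<h)\le1/2$. Therefore $P_1(f=0)\ge1/6$ and $P_1(f\ge h)\ge1/6$, which gives $\mathrm{Var}_{P_1}f\ge h^2/36$.

Lemma B.2 and (N2) yield $\omega(P_1)\gtrsim\sqrt\varepsilon h$. Finally,
$$1/w=4(n+\ell)K\ell^2\le32K^4(n+W)W^2,$$
and $K^{1/k}\le16e$. This proves the second claim.

**Claim 3.** Given $\Lambda$, draw a Poisson sample with intensity $t\Lambda$, counting repeated locations. It has fewer than $n$ points with probability at most $e^{n-t(1-1/e)}\le e^{-\ell}$. Otherwise, its first $n$ points in random order are independent draws from the normalized measure. It therefore suffices to compare the two Poisson samples, at an additional cost of $2e^{-\ell}$.

Now average over $\Lambda$. By the marking and superposition theorems (Kingman, 1993), the locations seen exactly $i$ times, for $i\ge1$, form independent Poisson processes. Their intensities are $\theta_i(\sigma)u$, where
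$$
\theta_i(\sigma)=t\int e^{-tx}\frac{(tx)^{i-1}}{i!}\,\sigma(dx).
$$
Here $0^0=1$, so the uniform component contributes only to $i=1$.

Coupling the common parts of these processes bounds the total variation distance by $\sum_i|\theta_i(\sigma_1)-\theta_i(\sigma_0)|$. Expand the exponential. All terms of degree at most $\ell$ cancel, so this sum is at most
$$
3t\sum_{s>\ell}2^{-s}\sum_{\substack{i\ge1,\ j\ge0\\ i-1+j=s}}\frac1{i!\,j!}
\le3t\sum_{s>\ell}\frac1{s!}\le\frac{3t}{\ell!}.
$$
Since $\ell\ge43W$ and $n\le e^W$, we have $3t\le e^\ell$ and $\ell!\ge e^{2\ell}$. The total distance is at most $3e^{-\ell}\le e^{-W}$. ∎

### C.3 Proof of Theorem 5.1

**Part (i).** Boundedness is (9). By (6) and $\tau\le D$,
$$\sqrt\varepsilon\,\tau\le3\Gamma(\omega+D\phi_n).$$
Substitute this into Theorem 4.2(ii).

**A common lower bound.** Proposition A.1 gives $R(b)\ge1/7$ for every safe rule. This proves (ii) and (iii) when $n>k^k$, so assume $n\le k^k$.

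Suppose $b$ is safe and $b\le B=D\sqrt\varepsilon\,e^H$, where $H\ge1$. Apply Lemma C.2 with $W=A(H+\log n)$, where $A\ge2$ is an absolute constant. We have $\Delta\ge c_0D\sqrt\varepsilon/(2nW^3)$ and $ne^H\le e^{W/2}$. Since $W\ge A$, a sufficiently large $A$ ensures
$$
\frac{Be^{-W}}{\Delta}\le\frac{2W^3e^{-W/2}}{c_0}\le\frac15 .
$$
Safety gives $\mathbb E\bar b(P_1)\ge9\Delta/10$. Claims 1 and 3 of the lemma then give
$$
\mathbb E\Big[\bar b(P_0)\,\mathbf 1\{\omega(P_0)\le4D\sqrt{\varepsilon/k}\}\Big]
\ge\frac{9\Delta}{10}-2Be^{-W}\ge\frac\Delta2 .
$$
Hence some $p$ has $\bar b(p)\ge\Delta/2$ and $\omega(p)+D\phi_n\le5D\sqrt\varepsilon/\Gamma$. It follows that
$$
R(b)\gtrsim\Gamma\big((n+W)W^2\big)^{-1/k}. \tag{12}
$$

**Part (ii).** Take $H=10^k$. Since $\log n\le k\log k$, we have $W\lesssim10^k$. Thus
$$\big((n+W)W^2\big)^{1/k}\le(2nW^3)^{1/k}\lesssim n^{1/k}.$$
Combine (12) with $R(b)\ge1/7$.

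**Part (iii).** The claim is immediate if $R(b)\ge\sqrt k$. Otherwise $\bar b(p)\le3\sqrt k\,D\sqrt\varepsilon$ for every $p$, because $\omega\le2D\sqrt\varepsilon$ and $\phi_n\le\sqrt\varepsilon$.

Any sequence $x\in\mathcal S^n$ has probability at least $n^{-n}$ when sampling from its own empirical distribution. Therefore
$$b(x)\le3\sqrt k\,n^nD\sqrt\varepsilon.$$
We may thus take $H=n\log n+\log(3\sqrt k)$, which gives $W\lesssim nk^2$. Now (12) yields $R(b)\gtrsim\Gamma n^{-3/k}$. Combine this with $R(b)\ge1/7$. ∎

### C.4 Proof of Proposition 5.2

Use two actions in every state. The first earns reward one and draws the next state from $p$. The second earns nothing and moves to the mean of $p$. Let the simulator equal the real system, let the initial distribution be $p$, and let $\Pi$ consist of the state-independent policies.

The cost is the first coordinate of the state, shifted to be nonnegative. We can take $L_C=1$, $L_J=0$ and $\eta=1$. Every policy has the same expected cost $C_0$, because both transitions have the same mean. Set
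$$
d=C_0+\frac\gamma{1-\gamma}\big(\omega(p)+D\phi_n\big).
$$
Always choosing the first action is optimal, earns $1/(1-\gamma)$, and is feasible under the ideal penalty.

A policy that chooses this action with overall probability $\theta$ earns $\theta/(1-\gamma)$. It also has $U_{\bar b}\ge\gamma\theta\bar b(p)/(1-\gamma)$. Feasibility in (2) therefore forces $\theta\le(\omega(p)+D\phi_n)/\bar b(p)$. ∎
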